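# Sharp Sample Size Bounds for Moment Ambiguity Sets under Independent or Well-Conditioned Factors, with Application to Distributionally Robust Reward-Risk Ratio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven distributionally robust optimization often builds its ambiguity set from the sample moments, up to a fixed order $r\ge2$, of $k$ uncertain returns. There are about $k^r$ such moments. We show that for two classes of distributions the required number of observations is only of order $k^{r-1}$. In the first class, the returns are an affine image of independent factors which have $6r$ bounded moments and satisfy a one-dimensional norm equivalence. In the second, they are an affine image of a Lipschitz, strongly monotone transformation of a Gaussian vector; this includes all well-conditioned log-concave distributions.

For both classes, $N\ge k^{r-1}$ observations estimate the means of all nonnegative polynomials of degree at most $r$ simultaneously, with expected relative error $O(\sqrt{k^{r-1}/N})$. Consequently, the sample-based ambiguity set converges in total variation at this rate, for any support set and without a Slater condition. The rate is sharp for exactly matched moments when $r$ is even or the standardized support set has radius $O(\sqrt k)$. Finally, we derive an out-of-sample guarantee and error bounds for robust reward-risk ratios.

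**Key words.** Distributionally robust optimization, moment constraints, nonnegative polynomials, sample complexity, reward-risk ratio

## 1 Introduction

A reward-risk ratio compares the expected excess return of a portfolio with its expected shortfall below a benchmark. When the distribution of the returns is unknown, one may optimize the worst ratio over all distributions which are consistent with estimated moments. Popescu [18] and Delage and Ye [7] developed this approach for the mean and covariance; see [11] for a survey. Returns are skewed and fat-tailed, so higher moments are of interest as well. Nie et al. [14] give algorithms for ambiguity sets of this kind.

Liu, Meskarian and Xu [13] studied the robust ratio problem with componentwise bounds on the first two moments. They raised three questions about the ambiguity set built from a sample. Does it converge to its population counterpart? Does it protect against the true distribution? Do the optimal values converge? They addressed these questions in fixed dimension, using a Hoffman-type lemma of Sun and Xu [19], and noted that their model may fail when the number of assets is large. This leaves open how the sample size must grow with the number of assets.

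By duality, the questions concern the uniform estimation of nonnegative polynomials. For quadratics which are nonnegative on the whole space, this is covariance estimation, for which order $k$ observations suffice under log-concavity [1] or suitable moment conditions [20]. At higher order $r$, powers of linear forms and sums of squares can be handled with roughly $k^{r/2}$ observations [1, 9, 20]. However, Blekherman [3] showed that the cone of nonnegative polynomials is far larger than either class.

For the whole cone, the best earlier rate that we know is $\sqrt{k^r/N}$, which comes from counting the moments. On the discrete cube it follows from a theorem of O'Donnell and Zhao [15]. In the other direction, Alon et al. [2] showed that a random set of order $k^{r-1}$ points of the cube is still far from every $r$-wise independent distribution.

In this paper we close this gap, for discrete and continuous distributions alike. The following results hold for fixed $r\ge2$ under Assumption 2.1, which requires either independent factors with enough moments or a well-conditioned transformation of a Gaussian vector.

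- We prove that order $k^{r-1}/\epsilon^2$ observations estimate the means of all nonnegative polynomials of degree at most $r$ within relative error $\epsilon$ (Theorem 4.1). For fixed $\epsilon$ and large $k$, this is far fewer than the dimension of the cone. There is no logarithmic factor.

- We deduce that the expected Hausdorff distance in total variation between the sample and population ambiguity sets is $O(\sqrt{k^{r-1}/N})$ (Theorem 4.2). We prove a matching lower bound for exact or nearly exact moments, when $r$ is even or the standardized support set has radius $O(\sqrt k)$ (Theorem 4.3).

- We obtain an out-of-sample guarantee which holds for all nonnegative losses at once (Theorem 4.2), and error bounds for robust ratios with bounded or affine returns (Theorem 5.1).

The idea of the proof is as follows. A sample of size $N_0$ has $N_0k$ coordinates. Once this number exceeds a multiple of the number of moments, the sampling error fluctuates at least as much as a Gaussian vector. Yet the sample mean of a nonnegative polynomial cannot fall below zero. The two facts together bound the Gaussian width of the cone by $O(\sqrt{N_0})$, and this width controls all larger samples. We use martingale embeddings, as Eldan, Mikulincer and Zhai [8] did for the central limit theorem, and a convex comparison in the style of Hajek [10].

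Throughout the paper, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_s$ the $L^s$ norm. We write $\Pi_r$ for the polynomials of degree at most $r$ on $\mathbb R^k$. We set $d_{TV}(Q,Q'):=\sup_A|Q(A)-Q'(A)|$ and denote the associated Hausdorff distance by $\mathbb H_{TV}$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $r$ and on the constant $L$ of Assumption 2.1.

## 2 Robust reward-risk models and moment ambiguity sets

Let $\xi\in\mathbb R^k$ have distribution $P$, and let $\Xi$ be a closed set containing $\operatorname{supp}P$. Let $F(x,\xi)$ be the return of a decision $x\in X$ in excess of the benchmark. The model of [13] maximizes over $x$ the ratio

$$\varrho(x,\mathcal P):=\inf_{Q\in\mathcal P}\frac{\mathbb E_Q[F(x,\xi)]}{\mathbb E_Q[(-F(x,\xi))_+]}.\tag{2.1}$$

Let $P_N$ be the empirical distribution of $N$ independent observations, and write $\mathbb E_N$ for the expectation under $P_N$. For a distribution $Q$ on $\Xi$ with finite $r$th moments, let $m(Q)$ be its vector of moments of orders $1,\dots,r$. Given a convex set $\mathcal T$ of tolerances with $0\in\mathcal T$, define

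$$\mathcal P^*:=\{Q:m(Q)-m(P)\in\mathcal T\},\qquad \mathcal P^N:=\{Q:m(Q)-m(P_N)\in\mathcal T\}.$$

The choice $\mathcal T=\{0\}$ matches the moments exactly. For $r=2$, a box $\mathcal T$ gives the sets of [13], apart from the centering of the second moments there.

**Assumption 2.1** *Let $k\ge r\ge2$, $L\ge1$ and $\xi=\mu+Az$, where $A$ is nonsingular and $\mathbb Ez=0$. One of the following holds.*

*(a) The $z_j$ are independent with unit variance, $\|z_j\|_{6r}\le L$, and $\|q(z_j)\|_4\le L\|q(z_j)\|_2$ for every univariate polynomial $q$ of degree at most $r$.*

*(b) $z=\Psi(g)$, where $g$ is standard Gaussian in $\mathbb R^k$ and, for all $u,v$,*

$$|\Psi(u)-\Psi(v)|\le L|u-v|,\qquad (\Psi(u)-\Psi(v))^T(u-v)\ge L^{-1}|u-v|^2.$$

Independent copies of any standardized variable with a finite moment of order $6r$ satisfy (a), with $L$ independent of $k$. Examples are random signs, uniform and lognormal factors, and Student factors with more than $6r$ degrees of freedom. Condition (b) needs no independence. By Caffarelli's contraction theorem [5, 6], it holds for every centered density $e^{-U}$ with $L^{-2}I\preceq\nabla^2U\preceq L^2I$.

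Some assumption is necessary. Let $\Xi=[0,1]^k$ and $\mathcal T=\{0\}$, and let $P$ be uniform on the $0$-$1$ vectors with exactly $r$ ones. If the vector with ones on $S$ has not been observed, then every $Q\in\mathcal P^N$ has $\mathbb E_Q\prod_{j\in S}\xi_j=0$, and so gives that vector no mass. Hence $d_{TV}(P,\mathcal P^N)\ge1/2$ whenever $N\le\binom kr/2$.

We identify polynomials which agree on $\operatorname{supp}P$. Put $D_N(p):=\mathbb E_Np-\mathbb E_Pp$ and

$$\mathcal K:=\{p\in\Pi_r:\ p\ge0\text{ on }\operatorname{supp}P,\ \mathbb E_Pp=1\},$$

$$\Delta_N:=\sup_{p\in\mathcal K}|D_N(p)|,\qquad \Delta_N^-:=\sup_{p\in\mathcal K}(-D_N(p)).$$

These errors control the ambiguity sets through a standard duality argument; compare [15] for the cube.

**Lemma 2.1** *Let $Z\subset\mathbb R^k$ be nonempty and let $\Lambda$ be a linear functional on polynomials of degree at most $r$. Suppose that $\Lambda(p)=0$ if $p$ vanishes on $Z$, and that $\Lambda(p)>0$ for every other $p$ which is nonnegative on $Z$. Then $\Lambda$ is integration against a finitely supported nonnegative measure on $Z$.*

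**Proof.** Work in the dual of the finite-dimensional space of restrictions to $Z$. If $\Lambda$ were outside the convex cone generated by point evaluations, separation would give a nonzero restriction $p\ge0$ with $\Lambda(p)\le0$. ■

**Proposition 2.1** *Almost surely, the following hold for $0<\epsilon<1$.*

*(i) If $\Delta_N^-<\epsilon$, there is a distribution $R$ on $\Xi$ such that $(1-\epsilon)Q+\epsilon R\in\mathcal P^N$ for all $Q\in\mathcal P^*$.*

*(ii) If $\Delta_N<\epsilon$, the same is true with $\mathcal P^N$ and $\mathcal P^*$ exchanged.*

*In particular, $\mathbb H_{TV}(\mathcal P^N,\mathcal P^*)\le\min\{1,\Delta_N\}$.*

**Proof.** Part (i). The functional $\Lambda=\mathbb E_N-(1-\epsilon)\mathbb E_P$ satisfies Lemma 2.1 with $Z=\operatorname{supp}P$, and $\Lambda(1)=\epsilon$. Hence $\Lambda=\epsilon\mathbb E_R$ for a distribution $R$. If $m(Q)=m(P)+t$ with $t\in\mathcal T$, the mixture has moments $m(P_N)+(1-\epsilon)t$, and $(1-\epsilon)t\in\mathcal T$.

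Part (ii). Use $\Lambda=\mathbb E_P-(1-\epsilon)\mathbb E_N$ and the inequality $(1-\epsilon)(1+\Delta_N)<1$. The last assertion follows by letting $\epsilon\downarrow\Delta_N$ when $\Delta_N<1$. ■

Since $\Delta_N$ and $\Delta_N^-$ are invariant under affine changes of variables, we take $\xi=z$ when estimating them. We denote the sample by $z^1,\dots,z^N$.

## 3 Gaussian comparison for the sample moments

In this section we show that a sample of size of order $k^{r-1}$ already fluctuates at least as much as a Gaussian process. We begin with some inequalities for polynomials.

We shall use Pisier's inequality [17]. If $H$ is locally Lipschitz with a derivative of polynomial growth, $\Phi$ is convex, and $g,g'$ are independent standard Gaussian vectors, then

$$\mathbb E\,\Phi\big(H(g)-\mathbb EH(g)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2DH(g)g'\big).\tag{3.1}$$

For scalar $H$ and $s\ge2$, this gives $\|H-\mathbb EH\|_s\le C\sqrt s\,\|\nabla H\|_s$.

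In case (b), write $z=\Psi(B_1)$ for a Brownian motion $B$, and let $\mathbb E_t$ denote conditioning on the past up to time $t$. The Clark–Ocone formula reads

$$p(z)=\mathbb E_Pp+\int_0^1\gamma_t(p)^TdB_t,\qquad \gamma_t(p):=\mathbb E_t[D\Psi(B_1)^T\nabla p(z)].\tag{3.2}$$

**Lemma 3.1** *Let Assumption 2.1 hold and let $p\in\Pi_r$.*

*(i) $\|p\|_4\le C\|p\|_2$ and $\|p\|_2\le C\|p\|_1$.*

*(ii) In case (b), $\|\nabla p\|_2\le C\|p-\mathbb E_Pp\|_2$ and*

$$|\gamma_t(p)|^2\ge\frac1{2L^2}\mathbb E_t|\nabla p(z)|^2-2L^4(1-t)\,\mathbb E_t\|\nabla^2p(z)\|_F^2.\tag{3.3}$$

*(iii) In case (b), let $\kappa_d(y):=\sup\{|q(y)|:q\in\Pi_d,\ \|q\|_2\le1\}$. Then $\|\kappa_d(z)\|_s\le C(k+s)^{d/2}$ for $d\le r$ and $s\ge2$.*

**Proof.** We prove Part (ii) first. Let $u=\mathbb E_t\nabla p(z)$ and $\rho^2=\mathbb E_t|\nabla p(z)-u|^2$. Monotonicity gives $|(\mathbb E_tD\Psi)^Tu|\ge|u|/L$, so $|\gamma_t(p)|\ge|u|/L-L\rho$. Therefore

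$$|\gamma_t(p)|^2\ge\frac{|u|^2}{2L^2}-L^2\rho^2\ge\frac{\mathbb E_t|\nabla p(z)|^2}{2L^2}-2L^2\rho^2.$$

The Gaussian Poincaré inequality gives $\rho^2\le(1-t)L^2\,\mathbb E_t\|\nabla^2p(z)\|_F^2$, which proves (3.3).

Now use induction on the degree. The induction hypothesis, applied to the partial derivatives, gives $\mathbb E\|\nabla^2p\|_F^2\le C\|\nabla p\|_2^2$. By (3.3), $\mathbb E|\gamma_t(p)|^2\ge\|\nabla p\|_2^2/(4L^2)$ for $1-t\le c$. Itô's isometry in (3.2) completes the induction.

Part (i). The second inequality follows from the first by Hölder's inequality. We prove the first by induction on the degree. In case (b), (3.1) and Part (ii) give

$$\|p-\mathbb E_Pp\|_4^2\le C\sum_j\|\partial_jp\|_4^2\le C\|\nabla p\|_2^2\le C\|p\|_2^2.$$

In case (a), let $\phi_{j,a}$ be the orthonormal polynomials of $z_j$. The Doob martingale of $p$ has differences $d_j=\sum_{a\ge1}\phi_{j,a}(z_j)q_{j,a}(z_1,\dots,z_{j-1})$, where $\deg q_{j,a}<\deg p$. By Burkholder's inequality and the assumption,

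$$\|p-\mathbb E_Pp\|_4^2\le C\sum_j\|d_j\|_4^2\le C\sum_{j,a}\|q_{j,a}\|_4^2\le C\sum_{j,a}\|q_{j,a}\|_2^2\le C\|p\|_2^2.$$

Part (iii). We have $\mathbb E\kappa_d(z)^2=\dim\Pi_d\le(k+1)^d$. By Part (ii), $|\nabla\kappa_d|\le C\kappa_{d-1}$ almost everywhere. Hence (3.1) gives $\|\kappa_d\|_s\le(k+1)^{d/2}+C\sqrt s\,\|\kappa_{d-1}\|_s$, and we conclude by induction. ■

The argument for case (a) also applies to multilinear polynomials in any independent centered variables whose $L^4$ and $L^2$ norms are comparable.

**Lemma 3.2** *Let $\mathcal H$ be an $n$-dimensional space of functions of a random element $Y$, with $\|q\|_4\le b\|q\|_2$ on $\mathcal H$. Put $\kappa(y)=\sup\{|q(y)|:q\in\mathcal H,\ \|q\|_2\le1\}$. For independent copies $Y_i$, let $\lambda^-$ and $\lambda^+$ be the minimum and maximum of $N^{-1}\sum_iq(Y_i)^2$ over $\|q\|_2=1$. With an absolute constant $C$:*

*(i) if $N\ge Cb^4(n+\ln(1/\delta))$, then $\operatorname{Prob}(\lambda^-<1/2)\le\delta$;*

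*(ii) if $N\ge2n$, then $\mathbb E\lambda^+\le C\big(b^2+N^{-1}\mathbb E\max_i\kappa(Y_i)^2\big)$.*

**Proof.** Part (i) is Oliveira's lower tail bound [16].

Part (ii). Evaluate an orthonormal basis of $\mathcal H$ at $Y$ and multiply the resulting vector by an independent sign. This gives a centered isotropic vector of length $\kappa(Y)$. Tikhomirov's theorem [20, Theorem 1], with moment exponent 4, gives

$$\lambda^+\le C\big(b^2+N^{-1}\max_i\kappa(Y_i)^2\big)$$

outside an event of probability at most $1/n$. On that event use $\lambda^+\le N^{-1}\sum_i\kappa(Y_i)^2$. This average has mean $n$ and variance at most $b^4n^2/N$, so the event contributes at most $1+b^2\sqrt{n/N}$ to the expectation. ■

In case (b), take $\mathcal H=\Pi_{r-1}$. Lemma 3.1 (iii) with $s=2+\ln N$ gives $\mathbb E\max_i\kappa_{r-1}(z^i)^2\le C(k+\ln N)^{r-1}$. Hence

$$\mathbb E\lambda^+\le C\qquad\text{for }N\ge2(k+1)^{r-1}.\tag{3.4}$$

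The next lemma turns a lower bound on quadratic variation into a Gaussian comparison. The lower bound is needed only with constant probability.

**Lemma 3.3** *Let $M(p)=\int_0^1\Gamma_t(p)^TdW_t$ be a square-integrable Brownian integral which is linear in $p$, where $p$ ranges over a finite-dimensional space. Let $G$ be a centered Gaussian linear functional with variance $\mathcal E(p)$. Suppose that, for each $t$ in an interval $J$ of length $\tau$, the event*

$$\Omega_t:=\{|\Gamma_t(p)|^2\ge a\,\mathcal E(p)\text{ for all }p\}$$

*has probability at least $3/4$. Then, for every nonempty bounded set $\mathcal S$,*

$$\mathbb E\sup_{p\in\mathcal S}M(p)\ge\tfrac12\sqrt{a\tau}\;\mathbb E\sup_{p\in\mathcal S}G(p).$$

**Proof.** Let $f$ be the support function of $\mathcal S$. It is Lipschitz and sublinear, and $\mathbb Ef(G)\ge0$. Let $W'$ be an independent Brownian motion in the dual space, with covariance $a\mathcal E$ per unit time. Put $M'=\int_J\mathbf 1_{\Omega_t^c}\,dW'_t$. On $J$, the quadratic variation of the martingale ending at $M+M'$ grows at rate at least $a\mathcal E$.

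Take an independent standard Gaussian vector $G_0$ and $\eta>0$, and define

$$u(t,y)=\mathbb Ef\Big(y+\sqrt{a\,|J\cap[t,1]|}\,G+\eta G_0\Big),$$

where $|\cdot|$ denotes length. This function is smooth and convex in $y$. It solves the backward heat equation with covariance $a\mathcal E\mathbf 1_J$. By Itô's formula, its value along our martingale is a submartingale. Letting $\eta\downarrow0$ yields $\mathbb Ef(M+M')\ge\sqrt{a\tau}\,\mathbb Ef(G)$.

Conditionally on $W$, the vector $M'$ is Gaussian with covariance $a\mathcal E\int_J\mathbf 1_{\Omega_t^c}dt$. Jensen's inequality gives $\mathbb Ef(M')\le\sqrt{a\tau/4}\,\mathbb Ef(G)$. The conclusion follows from $f(M)\ge f(M+M')-f(M')$. ■

We now specify the Gaussian process. In case (a), let $z_S=\prod_{j\in S}z_j$ and $\hat p(S)=\mathbb E_P[pz_S]$, and set

$$p^\sharp:=\sum_{|S|=r}\hat p(S)z_S,\qquad \mathcal E(p):=\sum_{|S|=r}\hat p(S)^2.$$

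In case (b), set $p^\sharp:=p$ and $\mathcal E(p):=\|\nabla p\|_2^2$. Let $G$ have variance $\mathcal E$, and define the Gaussian width $\omega(\mathcal S):=\mathbb E\sup_{p\in\mathcal S}G(p)$.

**Proposition 3.1** *Under Assumption 2.1, there is an integer $N_0$ with $2(k+1)^{r-1}\le N_0\le Ck^{r-1}$ such that, for all $N\ge N_0$ and every nonempty bounded $\mathcal S\subset\Pi_r$,*

$$\mathbb E\sup_{p\in\mathcal S}\big(-D_N(p^\sharp)\big)\ge\frac{c\,\omega(\mathcal S)}{\sqrt N}.$$

**Proof.** We verify the hypothesis of Lemma 3.3 for $M(p)=-ND_N(p^\sharp)$, with $a\ge cN$ and $\tau\ge c$. Each observation is driven by its own Brownian motion.

Case (a). Write $z_j=\psi_j(B_{1,j})$ with $\psi_j$ nondecreasing, and let $b_j=\mathbb E[z_jB_{1,j}]$. For independent standard normal variables $g,g'$ and any $\eta>0$,

$$2b_j=\mathbb E\,|g-g'|\,|\psi_j(g)-\psi_j(g')|\ge\eta\Big(\mathbb E|z_j|-\sqrt{2\operatorname{Prob}(|g-g'|<\eta)}\Big).$$

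Since $\mathbb E|z_j|\ge L^{-2}$, a small $\eta$ gives $b_j\ge c$.

The martingales $z_j(t)=\mathbb E_tz_j$ are independent and satisfy $dz_j(t)=\sigma_j(t)\,dB_{t,j}$, where

$$\sigma_j(t)=\frac{\mathbb E_t[z_j(B_{1,j}-B_{t,j})]}{1-t}.$$

We have $\mathbb E\sigma_j(t)=b_j$ and $\mathbb E[z_j(t)B_{t,j}]=tb_j$. Thus, for $t\in J=[1/4,1/2]$, the $L^2$ and $L^4$ norms of $\sigma_j(t)$ and $z_j(t)$ all lie between $c$ and $C$. As $p^\sharp$ is multilinear,

$$p^\sharp(z)=\sum_j\int_0^1\sigma_j(t)\,\partial_jp^\sharp(z(t))\,dB_{t,j}.$$

Fix $t\in J$. The $j$th integrand belongs to the space $\mathcal H_j$ of functions $\sigma_j(t)q(z(t))$, where $q$ is a multilinear form of degree $r-1$ in the other variables. This space has dimension at most $k^{r-1}$. Its $L^4$ and $L^2$ norms are comparable, by independence and the observation after Lemma 3.1. Moreover, the second moment of the $j$th integrand is at least $c\sum_{S\ni j}\hat p(S)^2$.

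Apply Lemma 3.2 (i) to each $\mathcal H_j$ with $\delta=1/(4k)$. With probability at least $3/4$, the sum of the squared integrands over all observations and all $j$ is at least $cN\mathcal E(p)$ for every $p$.

Case (b). Let $\lambda^\pm$ refer to $\mathcal H=\Pi_{r-1}$ and the sample $z^1,\dots,z^N$. Sum (3.3) over the observations and use $\mathbb E\|\nabla^2p\|_F^2\le C\mathcal E(p)$. This gives

$$\sum_i|\gamma^i_t(p)|^2\ge N\Big(\frac{\mathbb E_t\lambda^-}{2L^2}-C(1-t)\mathbb E_t\lambda^+\Big)\mathcal E(p).$$

Choose $N_0$ so that Lemma 3.2 (i) gives $\operatorname{Prob}(\lambda^-<1/2)\le1/16$. By Markov's inequality, $\mathbb E_t\lambda^-\ge1/4$ with probability at least $7/8$. By (3.4), $\mathbb E_t\lambda^+\le C$ with probability at least $7/8$. We may therefore take $J=[1-\tau,1]$ for a small constant $\tau$, and $a=N/(16L^2)$. ■

## 4 Ambiguity sets for high-dimensional data

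We are now ready to estimate all nonnegative polynomials at once.

**Theorem 4.1** *Under Assumption 2.1, for every $N\ge1$:*

*(i) $\displaystyle\mathbb E\Delta_N\le C\Big(\sqrt{k^{r-1}/N}+k^{r-1}/N\Big)$;*

*(ii) for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_N^-\le C\sqrt{\frac{k^{r-1}+\ln(1/\delta)}N}.$$

**Proof.** Part (i). The quantity $\mathbb E[N\Delta_N]$ is nondecreasing in $N$, by Jensen's inequality. It therefore suffices to prove $\mathbb E\Delta_N\le C\sqrt{k^{r-1}/N}$ for $N\ge N_0$. We proceed in three steps.

Step 1. The Gaussian width of $\mathcal K$. By Lemma 3.1 (i), $\|p\|_2\le C$ on $\mathcal K$. In case (a), expand $p$ in products of univariate orthonormal polynomials. The products which involve $r$ distinct variables make up $p^\sharp$. There are at most $Ck^{r-1}$ others. The Cauchy–Schwarz inequality gives

$$\mathbb E\sup_{p\in\mathcal K}|D_N(p-p^\sharp)|\le C\sqrt{k^{r-1}/N}.\tag{4.1}$$

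In case (b), the left side is zero.

Every $p\in\mathcal K$ satisfies $-D_N(p)=1-\mathbb E_Np\le1$. Proposition 3.1 and (4.1), both with $N=N_0$, therefore give $c\,\omega(\mathcal K)/\sqrt{N_0}\le1+C$. Since $1\in\mathcal K$ and $G(1)=0$,

$$\omega(\mathcal K\cup-\mathcal K)\le2\omega(\mathcal K)\le Ck^{(r-1)/2}.\tag{4.2}$$

Step 2. Case (b). Write $z^i=\Psi(g^i)$. By (3.1),

$$N\,\mathbb E\Delta_N\le\frac\pi2\,\mathbb E\sup_{p\in\mathcal K}\Big|\sum_i\nabla p(z^i)^TD\Psi(g^i)\,g'^{\,i}\Big|.$$

Given the sample, the sum is a Gaussian linear functional of $p$ with variance at most $L^2N\lambda^+\mathcal E(p)$. The Sudakov–Fernique inequality, (3.4) and (4.2) bound the right side by $C\sqrt{Nk^{r-1}}$.

Step 3. Case (a). By (4.1), we need only consider $p^\sharp$. Assign each index $j$ independently and uniformly to one of $r$ blocks. Let $T_p$ be the sum of those terms $\hat p(S)z_S$ for which $S$ meets every block. The average of $T_p$ over the assignments is $(r!/r^r)p^\sharp$. By convexity, it suffices to bound

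$$V:=\mathbb E\sup_{p\in\mathcal K}\Big|\sum_iT_p(z^i)\Big|$$

for a fixed partition into nonempty blocks. Note that $T_p$ is linear in each block.

For $0<\theta\le1$, replace all the $z^i_j$ in this expression by independent signs. Then multiply the signs in one block by independent Bernoulli variables of mean $\theta$. Let $V(\theta)$ be the largest resulting expectation over the choice of that block.

Symmetrize $V$ one block at a time, and write $|z^i_j|=\int_0^\infty\mathbf 1\{|z^i_j|>t\}\,dt$ with a separate integration variable for each block. Suppose that the largest of these $r$ variables equals $t$. The contraction principle [12, Theorem 4.4] lets us enlarge the indicators in the corresponding block to Bernoulli variables of mean

$$\theta_t=\min\{1,(L/t)^{6r}\},$$

and remove the indicators in the other blocks. Hence

$$V\le2^r\int_0^\infty rt^{r-1}V(\theta_t)\,dt.\tag{4.3}$$

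We estimate $V(\theta)$ in two ways. First, the Cauchy–Schwarz inequality gives

$$V(\theta)\le C\sqrt{\theta Nk^r}.\tag{4.4}$$

Second, choose a block without Bernoulli factors and replace its signs by Gaussian variables. This costs a factor of at most $\sqrt{\pi/2}$. Let $\mathcal H$ be the space of forms which are linear in each of the other $r-1$ blocks.

A form in $\mathcal H$ with a unit coefficient vector has second moment $\theta$. Its fourth moment is at most $C\theta$, by Khintchine's inequality in each block and the fact that a product of two Bernoulli variables has mean at most $\theta$. Thus Lemma 3.2 applies with $b^2\le C\theta^{-1/2}$.

Furthermore, $\kappa(Y_i)^2\le\theta^{-1}k^{r-2}\nu_i$, where $\nu_i$ counts the nonzero Bernoulli variables in observation $i$. Since $\mathbb Ee^{\nu_i}\le e^{2\theta k}$, we have $\mathbb E\max_i\nu_i\le2\theta k+\ln N$. For $N\ge N_0$, it follows that

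$$\theta\,\mathbb E\lambda^+\le C\big(\theta^{1/2}+k^{-1}\ln k\big).$$

Given the other blocks, our process is Gaussian with variance at most $\theta N\lambda^+\mathcal E(p)$. The Sudakov–Fernique inequality and (4.2) give

$$V(\theta)\le C\sqrt{Nk^{r-1}}\Big(\theta^{1/4}+\sqrt{k^{-1}\ln k}\Big).\tag{4.5}$$

Use (4.4) when $\theta\le k^{-2}$ and (4.5) otherwise. In both cases $V(\theta)\le C\theta^{1/5}\sqrt{Nk^{r-1}}$. Since $\int_0^\infty t^{r-1}\theta_t^{1/5}dt\le C$, inequality (4.3) completes Part (i).

Part (ii). As $\Delta_N^-\le1$, we may assume that $N\ge k^{r-1}+\ln(1/\delta)$. The functions $1-p$, $p\in\mathcal K$, are centered, bounded above by 1, and have variance at most $C$. Bousquet's inequality [4, Theorem 12.5] gives, with probability at least $1-\delta$,

$$\Delta_N^-\le\mathbb E\Delta_N^-+\sqrt{\frac{2(C+2\mathbb E\Delta_N^-)\ln(1/\delta)}N}+\frac{\ln(1/\delta)}{3N}.$$

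The conclusion follows from Part (i). ■

The next theorem addresses the first two questions of [13]. Its constants do not depend on $\Xi$ or $\mathcal T$.

**Theorem 4.2** *Let Assumption 2.1 hold. Then*

*(i) $\mathbb E\,\mathbb H_{TV}(\mathcal P^N,\mathcal P^*)\le C\min\{1,\sqrt{k^{r-1}/N}\}$;*

*(ii) if $\delta\in(0,1)$ and $\epsilon:=C\sqrt{(k^{r-1}+\ln(1/\delta))/N}<1$, then with probability at least $1-\delta$, simultaneously for all measurable $\ell:\Xi\to[0,\infty)$,*

$$\mathbb E_P\ell\le\sup_{Q\in\mathcal P^*}\mathbb E_Q\ell\le\frac1{1-\epsilon}\sup_{Q\in\mathcal P^N}\mathbb E_Q\ell.$$

**Proof.** Combine Theorem 4.1 with Proposition 2.1. For Part (ii), the mixture $(1-\epsilon)Q+\epsilon R$ has expected loss at least $(1-\epsilon)\mathbb E_Q\ell$. ■

Part (ii) applies even when $\mathcal T=\{0\}$, in which case $\mathcal P^N$ typically does not contain $P$. A single scalar inflation of the risk replaces confidence intervals for all the moments.

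We next show that the rate cannot be improved. The use of random polynomials with small supremum follows the ideas of [2] and [3].

**Theorem 4.3** *Let Assumption 2.1 hold. Suppose that $r$ is even, or that $\Xi\subset\{\mu+Ay:|y|\le L\sqrt k\}$. If $\mathcal T=\{0\}$, then*

$$\mathbb E\,\mathbb H_{TV}(\mathcal P^N,\mathcal P^*)\ge c\min\{1,\sqrt{k^{r-1}/N}\}.$$

*When $\xi=z$, the same bound holds for every $\mathcal T$ contained in the box centered at zero with half-width $\sigma\le c/\sqrt{N+k^{r-1}}$.*

**Proof.** We may take $\xi=z$.

Step 1. Test polynomials. Let $\mathcal S$ consist of the forms $h(y)=\sum_{|S|=r}h_Sy_S$ satisfying

$$|h(y)|\le k^{-r/2}|y|^r\ \text{ for all }y,\qquad \sum_Sh_S^2\le1/k.$$

For these forms $h^\sharp=h$ and $\mathcal E(h)\ge c\sum_Sh_S^2$. In case (b), the inequality follows by applying Lemma 3.1 (ii) repeatedly. Hence, by the Sudakov–Fernique inequality, $\omega(\mathcal S)\ge c\,\mathbb E\sup_{h\in\mathcal S}\sum_Sh_Sg_S$, with independent standard normal $g_S$.

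The form $H(y)=\sum_Sg_Sy_S$ has variance at most 1 at each point of the unit ball. A net argument shows that, with probability at least $0.99$, both $\sup_{|y|\le1}|H(y)|\le C\sqrt k$ and $\sum_Sg_S^2\le Ck^r$. On this event $ck^{-(r+1)/2}H\in\mathcal S$. By the Cauchy–Schwarz inequality, the event carries at least half of $\mathbb E\sum_Sg_S^2=\binom kr$. Since $0\in\mathcal S$, we obtain $\omega(\mathcal S)\ge ck^{(r-1)/2}$.

Proposition 3.1 now gives

$$\mathbb E\sup_{h\in\mathcal S}(-D_N(h))\ge c\sqrt{\frac{k^{r-1}}{\max\{N,N_0\}}}\tag{4.6}$$

for $N\ge N_0$. For smaller $N$ it follows by convexity, because $D_{N_0}$ is the average of $D_N$ over subsamples.

Step 2. A bounded member of $\mathcal P^*$. Let $Z=\operatorname{supp}P\cap\{|y|\le K\sqrt k\}$ with $K\ge L$. Then $P(Z^c)\le L^2/K^2$. If $p\in\Pi_r$ is nonnegative on $Z$, Lemma 3.1 (i) gives

$$\mathbb E_Pp\ge\|p\|_1-2\|p\|_2\sqrt{P(Z^c)}\ge c\|p\|_2,$$

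provided that $K$ is a sufficiently large constant. If $p$ vanishes on $Z$, applying this to $\pm p$ gives $\mathbb E_Pp=0$. By Lemma 2.1, some distribution $P_1$ on $Z$ has the same moments as $P$.

Step 3. Separation. Put $p_h=p_0+h$, where $p_0=(|y|^2/k)^{r/2}$ if $r$ is even and $p_0=L^r$ otherwise. Then $p_h\ge0$ on $\Xi$, and $p_h\le2K^r$ on $Z$. The absolute values of its nonconstant coefficients sum to at most $2k^{(r-1)/2}$. For every $Q\in\mathcal P^N$,

$$\mathbb E_Np_h+2\sigma k^{(r-1)/2}\ge\mathbb E_Q\min\{p_h,2K^r\}\ge\mathbb E_Pp_h-2K^rd_{TV}(P_1,Q),$$

where $\sigma=0$ if $\mathcal T=\{0\}$. Therefore

$$2K^r\,\mathbb H_{TV}(\mathcal P^N,\mathcal P^*)\ge\sup_{h\in\mathcal S}(-D_N(h))-D_N(p_0)-2\sigma k^{(r-1)/2}.$$

Take expectations and use (4.6) together with $\mathbb ED_N(p_0)=0$. ■

**Remark 4.1** Let $P$ be uniform on $\Xi=\{-1,1\}^k$ and let $\mathcal T=\{0\}$. Then $\mathcal P^*$ is the set of $r$-wise independent distributions with uniform marginals. Since $P_N\in\mathcal P^N$, Theorem 4.2 shows that $O(k^{r-1}/\epsilon^2)$ random points are within expected distance $\epsilon$ of this set. This matches the lower bound of Alon et al. [2] and improves the bound $O(k^r/\epsilon^2)$ which follows from [15].

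**Remark 4.2** Let $r$ be even, and consider the nonnegative forms of degree $r$ with average one on the unit sphere. Dividing such a form by $\mathbb E|g|^r$ gives an element of $\mathcal K$ for the standard Gaussian distribution. By the Poincaré inequality, the $\mathcal E$-distances between these elements dominate the original distances in $L^2$ of the sphere. Hence (4.2) shows that this set of forms has mean width $O(k^{-1/2})$. Blekherman [3] proved that its volume radius has order $k^{-1/2}$. By Urysohn's inequality, the mean width has exactly that order too.

## 5 Stability of the robust ratio

We turn to the third question of [13]. The bounds below are expressed through $\Delta_N$. Under Assumption 2.1 and for $N\ge k^{r-1}$, its expectation is $O(\sqrt{k^{r-1}/N})$ by Theorem 4.1.

**Theorem 5.1** *Let Assumption 2.1 hold. The following assertions hold almost surely.*

*(i) Suppose that $|F|\le M$ on $X\times\Xi$, and that $\mathbb E_Q[(-F(x,\xi))_+]\ge\eta>0$ for all $x\in X$ and $Q\in\mathcal P^*$. If $\Delta_N<\eta/(2M)$, then*

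$$\sup_{x\in X}|\varrho(x,\mathcal P^N)-\varrho(x,\mathcal P^*)|\le4M^2\Delta_N/\eta^2.$$

*The optimal values differ by at most this amount. Every optimal solution of the sample problem is within twice this amount of optimality for the population problem.*

*(ii) Suppose that $\mathcal T=\{0\}$ and $\Delta_N<1$, and that $F(x,\cdot)$ is affine and nonconstant. If $x$ has positive worst-case shortfall over $\mathcal P^*$, and its Sharpe ratio $s$ under $P$ exceeds $\Delta_N$, then*

$$(1-\Delta_N)\Big(1-\frac{\Delta_N}s\Big)\le\frac{\varrho(x,\mathcal P^N)}{\varrho(x,\mathcal P^*)}\le\frac{1+\Delta_N/s}{1-\Delta_N}.$$

**Proof.** Part (i). Let $\Delta_N<\epsilon<\eta/(2M)$. Take $Q$ in one ambiguity set, and let $Q'=(1-\epsilon)Q+\epsilon R$ be the corresponding member of the other from Proposition 2.1. Write $a$ and $d$ for the numerator and denominator in (2.1). One of $d_Q,d_{Q'}$ is at least $\eta$, and the other is at least $\eta-\epsilon M\ge\eta/2$. Thus

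$$\Big|\frac{a_{Q'}}{d_{Q'}}-\frac{a_Q}{d_Q}\Big|=\frac{\epsilon\,|a_Rd_Q-a_Qd_R|}{d_Qd_{Q'}}\le\frac{4\epsilon M^2}{\eta^2}.$$

Take infima in both directions and let $\epsilon\downarrow\Delta_N$. The statements about optimal values and solutions follow from the uniformity in $x$.

Part (ii). Let $a$ and $v^2$ be the mean and variance of $F(x,\xi)$ under $P$, so that $s=a/v$. The polynomials $p_\pm=(F-a\pm v)^2/(2v^2)$ belong to $\mathcal K$, and

$$D_N(p_+-p_-)=\frac{2(\mathbb E_NF-a)}v.$$

Hence $|\mathbb E_NF-a|\le v\Delta_N$. The numerator in (2.1) equals $a$ throughout $\mathcal P^*$ and $\mathbb E_NF$ throughout $\mathcal P^N$, and both are positive. By Proposition 2.1, each of the two worst-case shortfalls is at least $1-\Delta_N$ times the other. Dividing gives the result. ■

These results have three limits. The lower bound of Theorem 4.3 concerns the sample-moment set and all bounded losses at once; a particular portfolio problem, or another estimator, may need fewer observations. The results are statistical and do not make the underlying moment problem easier to solve. Finally, we do not know whether Theorem 4.1 holds for every log-concave distribution. That would extend the covariance theorem of [1] to nonnegative polynomials of every fixed degree.

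## References

[1] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, *Journal of the American Mathematical Society*, Vol. 23, pp. 535–561, 2010.

[2] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie, Testing k-wise and almost k-wise independence, *Proceedings of STOC*, pp. 496–505, 2007.

[3] G. Blekherman, There are significantly more nonnegative polynomials than sums of squares, *Israel Journal of Mathematics*, Vol. 153, pp. 355–380, 2006.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Communications in Mathematical Physics*, Vol. 214, pp. 547–563, 2000.

[6] S. Chewi and A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, *Comptes Rendus Mathématique*, Vol. 361, 2023.

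[7] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Operations Research*, Vol. 58, pp. 595–612, 2010.

[8] R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Annals of Probability*, Vol. 48, pp. 2494–2524, 2020.

[9] O. Guédon and M. Rudelson, $L_p$-moments of random vectors via majorizing measures, *Advances in Mathematics*, Vol. 208, pp. 798–823, 2007.

[10] B. Hajek, Mean stochastic comparison of diffusions, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 68, pp. 315–329, 1985.

[11] D. Kuhn, S. Shafiee and W. Wiesemann, Distributionally robust optimization, *Acta Numerica*, Vol. 34, 2025.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[13] Y. Liu, R. Meskarian and H. Xu, A semi-infinite programming approach for distributionally robust reward-risk ratio optimization with matrix moments constraints, preprint, 2015.

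[14] J. Nie, L. Yang, S. Zhong and G. Zhou, Distributionally robust optimization with moment ambiguity sets, arXiv:2103.12315, 2021.

[15] R. O'Donnell and Y. Zhao, On closeness to k-wise uniformity, arXiv:1806.03569, 2018.

[16] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probability Theory and Related Fields*, Vol. 166, pp. 1175–1194, 2016.

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and Analysis*, Lecture Notes in Mathematics, Vol. 1206, pp. 167–241, Springer, 1986.

[18] I. Popescu, Robust mean-covariance solutions for stochastic optimization, *Operations Research*, Vol. 55, pp. 98–112, 2007.

[19] H. Sun and H. Xu, Convergence analysis for distributionally robust optimization and equilibrium problems, *Mathematics of Operations Research*, Vol. 41, pp. 377–401, 2016.

[20] K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, *International Mathematics Research Notices*, Vol. 2018, pp. 6254–6289, 2018.
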